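# The size of exact linear formulations with distance variables for the quadratic assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Gueye and Michelon model the quadratic assignment problem with assignment and distance variables, under linear constraints that depend only on the distance matrix $d$. We ask for which $d$ such a model can be completed into an exact linear program of polynomial size. Let $\tau$ be the least number of locations whose deletion leaves off-diagonal entries of the form $d_{kl}=\alpha_k+\beta_l$. For every real $n\times n$ matrix with $\tau\ge1$, the least number of inequalities lies between $(en/\tau)^{\gamma\tau}$ and $n^{\tau+2}$, where $\gamma>0$ is an absolute constant and arbitrary auxiliary variables are allowed. Hence a family of matrices admits polynomial size if and only if $\tau$ is bounded on it. The proof also extends Rothvoss's theorem on perfect matchings to a bound, tight up to the constant in the exponent, for complete split graphs.

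**Keywords** quadratic assignment problem, distance variables, extended formulations, nonnegative rank.

## 1 Introduction

In the quadratic assignment problem (QAP) of Koopmans and Beckmann [13], $n$ entities are placed on $n$ locations, one on each. The data are placement costs $c_{ik}$, flows $f_{ij}$ and distances $d_{kl}$. A permutation $\pi$ defines the assignment and distance variables

$$x^\pi_{ik}=\begin{cases}1&\text{if }\pi(i)=k,\\0&\text{otherwise,}\end{cases}\qquad D^\pi_{ij}=d_{\pi(i)\pi(j)}\quad(i\ne j).$$

The problem is to minimize $\sum c_{ik}x_{ik}+\sum f_{ij}D_{ij}$ over the polytope

$$P(d)=\operatorname{conv}\{(x^\pi,D^\pi):\pi\text{ a permutation}\}.$$

Gueye and Michelon [10] studied this polytope and its dominant. They obtained strong bounds by adding successive families of constraints, some of which exploit the structure of $d$. It is natural to ask when this process can be finished. Which matrices have enough structure for polynomially many linear constraints to describe $P(d)$?

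We allow auxiliary variables. The *extension complexity* $\operatorname{xc}(P)$ is the least number of inequalities in a linear system whose solution set has $P$ as an affine image. Equations are not counted.

We say that $d$ is a *weak sum matrix* on a set of locations if there are reals $\alpha_k,\beta_l$ with $d_{kl}=\alpha_k+\beta_l$ for all distinct $k,l$ in that set. Let $\tau(d)$ be the least number of locations whose deletion leaves a weak sum matrix.

**Theorem 1** *There is an absolute constant $\gamma>0$ such that every real $n\times n$ matrix $d$ with $\tau=\tau(d)\ge1$ satisfies*

$$\left(\frac{en}{\tau}\right)^{\gamma\tau}\le\operatorname{xc}(P(d))\le n^{\tau+2}.$$

*If $\tau(d)=0$, then $\operatorname{xc}(P(d))\le n^2$.*

No symmetry, sign or metric condition is imposed on $d$. For fixed $\eta>0$ and $1\le\tau\le n^{1-\eta}$, the theorem gives $\operatorname{xc}(P(d))=n^{\Theta(\tau)}$ for each individual matrix.

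Earlier work falls into three groups. The first concerns easy instances. It is classical that a weak sum matrix turns the QAP into a linear assignment problem (see Çela, Deineko and Woeginger [5]). Our upper bound is a direct consequence.

The second group concerns particular polytopes. Fiorini et al. [7] proved superpolynomial lower bounds for the cut and traveling salesman polytopes. Rothvoss [15] proved the bound $2^{\Omega(n)}$ for perfect matchings and tours, and Jia, Svensson and Yuan [11] adapted his method to exact bipartite matchings. Such results apply to special matrices $d$, for instance the adjacency matrix of a cycle. Aurora and Tiwary [1] give lower bounds in the space of all $O(n^4)$ products $x_{ik}x_{jl}$. These do not pass to the projection $P(d)$.

The third group concerns small parameters. Sinha [16] showed that approximating the matching polytope of the complete graph within $1+\varepsilon$ needs $\binom{n}{\Omega(1/\varepsilon)}$ inequalities. In the other direction, Kaibel, Pashkovich and Theis [12] described the matchings with $\lfloor\log n\rfloor$ edges in polynomial size. Their result might suggest that $O(\log n)$ exceptional locations with simple interactions are harmless. Theorem 1 shows that, when the assignment variables are kept, no unbounded number is harmless.

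Our proof reduces every $d$ to one matching problem. For that problem we follow Rothvoss [15] in comparing three violated edges with many, by means of intersecting triples. We work with information, as do Braun and Pokutta [4] and Sinha [16], and use the conditioning of Raz [14] and Bar-Yossef et al. [3]. The additional difficulty is that the whole instance has only $O(\tau)$ non-bipartite choices, and each must be shown to cost $\Omega(\log(n/\tau))$ in information. We hide these choices inside an ordinary bipartite assignment, in the spirit of the hidden matching problem [8], and prove a spectral estimate for the resulting distribution.

Section 2 gives the upper bound. Section 3 constructs a face of $P(d)$, and Section 4 bounds its extension complexity. Section 5 treats Manhattan distances and other special cases. Two technical lemmas are proved in the appendices.

## 2 An exact formulation with $n^{\tau+2}$ inequalities

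The *nonnegative rank* $\operatorname{rk}_+(S)$ of a matrix $S$ is the least number of terms in a decomposition $S(u,y)=\sum_r a_r(u)b_r(y)$ with $a_r,b_r\ge0$. We use three standard facts.

* **(F1)** Taking a face or an affine image does not increase $\operatorname{xc}$.
* **(F2)** For polytopes $P_s$, we have $\operatorname{xc}(\operatorname{conv}\bigcup_sP_s)\le\sum_s\max\{1,\operatorname{xc}(P_s)\}$ (Balas [2]).
* **(F3)** Let $P$ be a polytope of positive dimension. The matrix of slacks of finitely many valid inequalities at finitely many points of $P$ has nonnegative rank at most $\operatorname{xc}(P)$ (Yannakakis [18]).

**Theorem 2** *Every matrix $d$ satisfies $\operatorname{xc}(P(d))\le n^{\tau(d)+2}$.*

**Proof.** Let $d$ be a weak sum matrix outside a set $T$ of size $\tau(d)$. Fix the entity on each location of $T$, in one of at most $n^{\tau(d)}$ ways. If neither $i$ nor $j$ is fixed, then

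$$D_{ij}=\sum_{k\notin T}\alpha_kx_{ik}+\sum_{l\notin T}\beta_lx_{jl}.$$

If $i$ is fixed on $k$, then $D_{ij}=\sum_{l\ne k}d_{kl}x_{jl}$, and similarly if $j$ is fixed. Each choice thus gives an affine image of an assignment polytope, which needs at most $n^2$ inequalities. Apply (F2). □

**Remark 1** The dominant $P(d)+(\{0\}\times\mathbb R_+^{n(n-1)})$ used in [10] has $P(d)$ as the face on which $\sum D_{ij}$ is minimal. Its extension complexity therefore lies between $\operatorname{xc}(P(d))$ and $\operatorname{xc}(P(d))+n^2$. In particular, restricting attention to nonnegative flows does not avoid the lower bound.

## 3 Polyhedral analysis

For four distinct locations, put

$$\Delta(k,k';l,l')=d_{kl}-d_{kl'}-d_{k'l}+d_{k'l'}.$$

We call the quadruple an *obstruction* if this number is nonzero.

**Lemma 1** *There are at least $(\tau(d)-1)/4$ pairwise disjoint obstructions.*

**Proof.** Take a maximal family of $m$ disjoint obstructions, and let $Q$ be the set of remaining locations. Every matrix on two locations is a weak sum matrix, so $|Q|\le3$ implies $\tau(d)\le4m+1$.

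Suppose $|Q|\ge4$. For $l,l'\in Q$, the difference $\beta(l,l')=d_{kl}-d_{kl'}$ does not depend on $k\in Q\setminus\{l,l'\}$. Choosing $k$ outside $\{l,l',l''\}$ gives $\beta(l,l')+\beta(l',l'')=\beta(l,l'')$. Fix $l_0\in Q$ and put $\beta_l=\beta(l,l_0)$. Then $d_{kl}-\beta_l$ does not depend on $l\in Q\setminus\{k\}$. Thus $d$ is a weak sum matrix on $Q$, and $\tau(d)\le4m$. □

We now define the matching problem. Its data are an integer $q$, a set $[m]=\{1,\dots,m\}$ of *slots*, and finite sets $L,R$ with $|L|=|R|+2m$.

* A *coloring* is a triple $u=(U,V,W)$, where $U\subseteq L$, $V\subseteq R$, $W=(W_t)_{t\in[m]}$ with $W_t\subseteq[q]$, and $|U|-|V|$ is odd. The elements of $U$ and $V$ are red. The other elements of $L$ and $R$ are blue.
* A *matching* is a pair $y=(M,z)$, where $M:L\to R\cup([m]\times\{1,2\})$ is a bijection and $z\in[q]^m$.

Given $u$ and $y$, the slot $t$ and its two elements $(t,1),(t,2)$ are red if $z_t\in W_t$, and blue otherwise. A *violation* is a pair $(i,M(i))$ whose ends have different colors. The number of red elements in the range of $M$ has the parity of $|V|$, so the number $\operatorname{viol}(u,y)$ of violations is odd. The *violation matrix* is

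$$S(u,y)=\operatorname{viol}(u,y)-1\ge0.$$

**Lemma 2** *If $d$ has $m\ge1$ disjoint obstructions and $n\ge4m+8qm+|R|$, then $\operatorname{xc}(P(d))\ge\operatorname{rk}_+(S)$.*

**Proof.** Reserve $4q$ ordered pairs of further locations for each obstruction, with all these locations distinct. For an obstruction $(k^1,k^2;l^1,l^2)$ and a reserved pair $(p,p')$,

$$0\ne\Delta(k^1,k^2;l^1,l^2)=\sum_{i,j\in\{1,2\}}(-1)^{i+j}\Delta(k^i,p;l^j,p').$$

One of the four terms is nonzero, and the same term is nonzero for at least $q$ pairs. For each $t\in[m]$ we thus obtain locations $k_t,l_t$ and pairs $(p_{tz},p'_{tz})$, $z\in[q]$, with

$$\Delta(k_t,p_{tz};l_t,p'_{tz})\ne0.\tag{1}$$

Identify $R$ with a set of unused locations. Choose distinct entities $i_{tz},j_{tz}$, and identify $L$ with a set of further entities. We have now named $2qm+2m+|R|$ locations and as many entities. By setting assignment variables to zero, we pass to the face on which

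* $i_{tz}$ is placed on $k_t$ or $p_{tz}$;
* $j_{tz}$ is placed on $l_t$ or $p'_{tz}$;
* each entity of $L$ is placed in $R$ or on some $p_{tz}$ or $p'_{tz}$;
* the other entities occupy the other locations in one fixed way.

Fix $t,z$ and omit these indices. Put $\xi=x_{ik}$ and $\zeta=x_{jl}$. Every vertex of the face satisfies

$$D_{ij}=d_{pp'}+(d_{kp'}-d_{pp'})\xi+(d_{pl}-d_{pp'})\zeta+\Delta(k,p;l,p')\,\xi\zeta.$$

By (1), the nonnegative quantity $\xi(1-\zeta)$ agrees on these vertices with an affine function of $(x,D)$. Requiring it to vanish for all $t,z$ defines a smaller face.

At a vertex of this smaller face, $k_t$ is occupied by exactly one entity $i_{tz_t}$. Then $j_{tz_t}$ occupies $l_t$, and $L$ is mapped bijectively onto $R\cup\{p_{tz_t},p'_{tz_t}:t\in[m]\}$. Every choice of $z$ and of the bijection occurs. The vertices therefore correspond to the matchings $y$.

Given a coloring $u$, color $p_{tz}$ and $p'_{tz}$ red exactly when $z\in W_t$. Sum the variables $x_{ik}$ over all $i\in L$ and all colored locations $k$ of the opposite color. At the vertex $y$, the sum equals $\operatorname{viol}(u,y)$. The inequality stating that it is at least $1$ is thus valid on the face and has slack $S(u,y)$. Apply (F1) and (F3). □

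## 4 The nonnegative rank of the violation matrix

Throughout this section,

$$h=72,\qquad\kappa=2h+3=147,$$

and $q$ is an even integer at least as large as an absolute constant $q_0\ge6$. Entropy and mutual information use natural logarithms.

The *maximal correlation* $\rho(X,Y)$ of two finite random variables is the least $\rho\ge0$ such that

$$\operatorname{Var}\mathbb E[\varphi(X)\mid Y]\le\rho^2\operatorname{Var}\varphi(X)\quad\text{for all }\varphi.\tag{2}$$

Equivalently, for all $\varphi$ and $\psi$,

$$\bigl|\mathbb E[\varphi(X)\psi(Y)]-\mathbb E\varphi\,\mathbb E\psi\bigr|\le\rho\sqrt{\operatorname{Var}\varphi\,\operatorname{Var}\psi}.\tag{3}$$

### 4.1 Blocks

A *block* is an instance of the matching problem with $h+1$ slots, $|R|=q$ and $|L|=q+2h+2$, in which we drop the parity condition on colorings. A coloring of a block has *excess* $s$ if

$$|V|=q/2,\qquad|U|=q/2+s,\qquad|W_t|=q/2\ \text{ for all }t.$$

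For $0\le j\le h+1$ and $0\le v\le2h$, let $\mu_{j,v}$ be the uniform distribution on the pairs $(u,y)$ such that

* $u$ has excess $2j+v$;
* exactly $j$ slots are red;
* there are exactly $v$ violations, each joining a red element of $L$ to a blue element of $R$.

By symmetry, $u$ is uniform among the colorings of excess $2j+v$, and $y$ is uniform among all matchings. In particular, $\mu_{h,0}$ and $\mu_{0,2h}$ have the same marginals.

An *$s$-link* is a set of $s$ disjoint pairs in $L\times R$.

**Lemma 3** *There is an absolute constant $C$ such that the following pairs have maximal correlation at most $\lambda=Cq^{-1/4}$:*

*(a) the pair $(u,y)$ under any of the distributions $\mu_{j,v}$;*

*(b) a uniformly random pair $(u,F)$, where $u$ has excess $2h$ and $F$ is a $2h$-link all of whose ends are blue.*

The proof is in Appendix A.

Now let $(X,Y)$ have any finite distribution $\mu$. Let $a,b\ge0$ satisfy $Z=\mathbb E[a(X)b(Y)]>0$, and put

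$$w=\frac{a(X)b(Y)}Z,\qquad w_1=\mathbb E[w\mid X],\qquad w_2=\mathbb E[w\mid Y].$$

Let $\nu$ be the distribution with density $w$ with respect to $\mu$. The *cost* of $(a,b)$ under $\mu$ is

$$\operatorname{cost}_\mu(a,b)=\mathbb E_\nu\ln\frac w{w_1}+\mathbb E_\nu\ln\frac w{w_2}.\tag{4}$$

The two terms are the conditional relative entropies of $\nu$ with respect to $\mu$, given $X$ and given $Y$. They are nonnegative. The next lemma shows that a product of small cost dominates a bounded product with large support.

**Lemma 4** *Let $0<\varepsilon<1$. Suppose that $\rho(X,Y)\le\varepsilon/4$ and*

$$\operatorname{cost}_\mu(a,b)+2\le\tfrac1{104}\ln(1/\varepsilon).\tag{5}$$

*Then there are functions $\varphi,\psi$ with values in $[0,1]$ such that*

$$\mathbb E\varphi(X)\,\mathbb E\psi(Y)\ge\frac\varepsilon4,\qquad a(u)b(y)\ge\frac Z\varepsilon\,\varphi(u)\psi(y)\quad\text{for all }u,y.$$

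The proof is in Appendix B. The last inequality also holds for pairs $(u,y)$ outside the support of $\mu$.

### 4.2 One block with three violations

A *core* is an instance with $h+1$ slots, $|R|=q+3$ and $|L|=q+2h+5$. Let $\mathcal Y$ be its set of matchings. Let $\mathcal U$ be its set of colorings with $|V|=|W_t|=q/2$ and $|U|=q/2+\kappa$.

For a $3$-link $H$, let $\mathcal Y_H$ consist of the matchings that contain $H$. Let $\mathcal U_H\subseteq\mathcal U$ consist of the colorings in which the ends of $H$ are red in $L$ and blue in $R$. Deleting these six ends leaves a block. This identifies $\mathcal Y_H$ with the matchings of the block, and $\mathcal U_H$ with its colorings of excess $2h$.

Let $\mu_H$ be the distribution on $\mathcal U_H\times\mathcal Y_H$ that corresponds to $\mu_{h,0}$. Under $\mu_H$, the violations are exactly the three pairs of $H$.

**Lemma 5** *Suppose that $\operatorname{viol}(u,y)-1=\sum_ra_r(u)b_r(y)$ on $\mathcal U\times\mathcal Y$, with $a_r,b_r\ge0$. Draw a uniform $3$-link $H$, then $(X,Y)$ from $\mu_H$, and then an index $\Pi$ equal to $r$ with probability $a_r(X)b_r(Y)/2$. Then*

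$$I(Y;\Pi\mid X,H)+I(X;\Pi\mid Y,H)\ge\frac{\ln q}{1100}.$$

**Proof.** Put $\varepsilon=q^{-1/5}$. By the choice of $q_0$, the ratio $\lambda/\varepsilon=Cq^{-1/20}$ is as small as we need.

For a $\kappa$-link $E$, let $\sigma_E$ be the uniform distribution on the pairs in $\mathcal U\times\mathcal Y$ whose violations are exactly $E$, with red ends in $L$. Such pairs have no red slot. For fixed $H$, the average of $\sigma_E$ over all $E\supseteq H$ therefore corresponds to $\mu_{0,2h}$ on the block left by $H$.

Fix an index $r$ and write $a=a_r$, $b=b_r$. Let $\mathcal A$ and $\mathcal B$ be their supports. No pair in $\mathcal A\times\mathcal B$ has exactly one violation. Put

$$Z_H=\mathbb E_{\mu_H}[ab],\qquad Z'_E=\mathbb E_{\sigma_E}[ab].$$

Call $H$ *good* if $Z_H>0$ and (5) holds for $\mu_H$. For good $H$, Lemmas 3(a) and 4 give functions $\varphi_H$ on $\mathcal U_H$ and $\psi_H$ on $\mathcal Y_H$. Their supports lie in $\mathcal A$ and $\mathcal B$. Hence $\mathcal A$ has density at least $\varepsilon/4$ in $\mathcal U_H$, and $\mathcal B$ has density at least $\varepsilon/4$ in $\mathcal Y_H$.

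For $E\supseteq H$, let $\mathcal U_{H,E}$ consist of the colorings in $\mathcal U_H$ in which all ends of $E\setminus H$ are blue. Call $(H,E)$ *stable* if $H$ is good and $\mathcal A$ has density at least $\varepsilon/8$ in $\mathcal U_{H,E}$.

*Step 1: a good $H$ passes its weight to stable pairs.* Let $\delta\ge\varepsilon/4$ be the density of $\mathcal A$ in $\mathcal U_H$. For uniform $E\supseteq H$, the density of $\mathcal A$ in $\mathcal U_{H,E}$ has mean $\delta$. By Lemma 3(b) and (2), its variance is at most $\lambda^2\delta$. Chebyshev's inequality shows that $(H,E)$ fails to be stable with probability at most $4\lambda^2/\delta\le16\lambda^2/\varepsilon$.

By Lemma 3(a) and (3), the mean of $\varphi_H\psi_H$ under $\mu_{0,2h}$ is at least $\varepsilon/4-\lambda$. Since $\varphi_H\psi_H\le1$,

$$\mathbb E_{E\supseteq H}\bigl[\mathbf 1_{(H,E)\text{ stable}}\,Z'_E\bigr]\ge\frac{Z_H}\varepsilon\left(\frac\varepsilon4-\lambda-\frac{16\lambda^2}\varepsilon\right)\ge\frac{Z_H}8.\tag{6}$$

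*Step 2: if $(H,E)$ and $(H',E)$ are stable, then $|H\cap H'|\ge2$.* Suppose that $g=|H\cap H'|\le1$. Let $\mathcal U^*\subseteq\mathcal U$ consist of the colorings in which the ends of $H\cap H'$ in $L$ are red and all other ends of $H$ are blue. Deleting the ends of $H$ identifies $\mathcal U^*$ with the block colorings of excess

$$\kappa-g=2(h+1)+(1-g).$$

The set $\mathcal U_{H',E}$ is obtained from $\mathcal U^*$ by prescribing fewer than $2\kappa$ further colors. For large $q$, it has density at least $3^{-2\kappa}$ in $\mathcal U^*$. Thus $\mathcal A$ has density $\delta_1\ge3^{-2\kappa}\varepsilon/8$ in $\mathcal U^*$. Since $H$ is good, $\mathcal B$ has density $\delta_2\ge\varepsilon/4$ in $\mathcal Y_H$.

Put the distribution $\mu_{h+1,1-g}$ on $\mathcal U^*\times\mathcal Y_H$. By Lemma 3(a) and (3), the probability of $\mathcal A\times\mathcal B$ is at least

$$\delta_1\delta_2-\lambda\sqrt{\delta_1\delta_2}>0.$$

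But a pair from this distribution has $g$ violations in $H$ and $1-g$ in the block. This is exactly one violation, a contradiction.

*Step 3: counting.* By Step 2, each $E$ forms a stable pair with at most $1+3(\kappa-3)\le3\kappa$ of its triples. Choosing $H$ uniformly and then $E\supseteq H$ is the same as choosing $E$ uniformly and then $H\subseteq E$. Hence (6) gives

$$\mathbb E_H\bigl[\mathbf 1_{H\text{ good}}\,Z_H\bigr]\le\frac{24\kappa}{\binom\kappa3}\,\mathbb E_EZ'_E=\frac{144}{(\kappa-1)(\kappa-2)}\,\mathbb E_EZ'_E.$$

Now sum over $r$. For each $E$, the numbers $Z'_E$ add up to $\kappa-1$. Moreover, $\Pr(\Pi=r\mid H)=Z_H/2$. Consequently,

$$\Pr(H\text{ is good for the index }\Pi)\le\frac{72}{\kappa-2}<\frac12.$$

Given $H$ and $\Pi=r$, the pair $(X,Y)$ has density $a_rb_r/Z_H$ with respect to $\mu_H$. By (4), the sum of the two mutual informations is therefore $\mathbb E\operatorname{cost}_{\mu_H}(a_\Pi,b_\Pi)$. Costs are nonnegative, and (5) fails with probability at least $1/2$. The sum is thus at least

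$$\frac12\left(\frac{\ln q}{520}-2\right)\ge\frac{\ln q}{1100}.\qquad\square$$

### 4.3 The global bound

**Theorem 3** *Let $q\ge q_0$ be even, and let $B\ge1$ be an integer. The violation matrix with $m=73B$ slots and $|R|=Bq+3$ satisfies*

$$\operatorname{rk}_+(S)\ge q^{B/2200}.$$

**Proof.** Let $S=\sum_{r=1}^Na_rb_r$ with $a_r,b_r\ge0$. Divide the slots into $B$ fixed groups of size $h+1$. Choose a uniform $3$-link $H$. Distribute the remaining elements of $L$ and $R$ uniformly among the groups so as to form $B$ blocks.

In each block $s$, draw $(X_s,Y_s)$ independently from $\mu_{h,0}$. Add $H$ to the matching, and color its ends red in $L$ and blue in $R$. The resulting pair $(X,Y)$ has three violations. Draw $\Pi=r$ with probability $a_r(X)b_r(Y)/2$.

In each block, an independent fair coin selects one of $X_s,Y_s$. Let $O_s$ record the coin and the selected object. Let $\Omega$ consist of $H$, the partition into blocks, and all the $O_s$. The pairs $(X_s,Y_s)$ are independent given $\Omega$, so

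$$\ln N\ge I(X,Y;\Pi\mid\Omega)\ge\sum_{s=1}^BI(X_s,Y_s;\Pi\mid\Omega).$$

Let $\Omega_s$ consist of the element sets of the blocks $s'\ne s$, together with their $O_{s'}$. Then $\Omega$ is equivalent to $(\Omega_s,H,O_s)$. Averaging over the coin of block $s$, the $s$-th term equals

$$\tfrac12\bigl[I(Y_s;\Pi\mid X_s,H,\Omega_s)+I(X_s;\Pi\mid Y_s,H,\Omega_s)\bigr].$$

We can therefore fix $s$ and a value of $\Omega_s$ conditioned on which

$$I(Y_s;\Pi\mid X_s,H)+I(X_s;\Pi\mid Y_s,H)\le\frac{2\ln N}B.\tag{7}$$

Under this conditioning, block $s$ and the ends of $H$ together form a fixed core. The link $H$ is uniform in this core, and the core pair has distribution $\mu_H$.

Let $X^{\rm out},Y^{\rm out}$ be the coloring and matching outside the core. They are independent of $H$ and of the core pair. They are also independent of each other, because in each outside block one of the two is fixed. They produce no violation. For $u\in\mathcal U$ and $y\in\mathcal Y$, define

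$$\tilde a_r(u)=\mathbb E\,a_r(u,X^{\rm out}),\qquad\tilde b_r(y)=\mathbb E\,b_r(y,Y^{\rm out}).$$

Then $\sum_r\tilde a_r(u)\tilde b_r(y)=\operatorname{viol}(u,y)-1$ on all of $\mathcal U\times\mathcal Y$. Given $H$ and the core pair $(u,y)$, we have $\Pi=r$ with probability $\tilde a_r(u)\tilde b_r(y)/2$. Lemma 5 shows that the left side of (7) is at least $(\ln q)/1100$. □

**Proof of Theorem 1.** The upper bounds are Theorem 2. For the lower bound, first suppose that $\tau\ge1460q_0$. Put

$$B=\left\lfloor\frac\tau{1460q_0}\right\rfloor,\qquad m=73B,\qquad q=2\left\lfloor\frac n{20m}\right\rfloor.\tag{8}$$

Then $m\le\tau/(20q_0)\le(\tau-1)/4$, so Lemma 1 supplies $m$ disjoint obstructions. Furthermore,

$$q\ge\frac n{20m}\ge\frac{q_0n}\tau\ge\max\left\{q_0,\frac{en}\tau\right\},\qquad4m+8qm+Bq+3\le10qm\le n.$$

Lemma 2 and Theorem 3 give $\operatorname{xc}(P(d))\ge(en/\tau)^{B/2200}$. Since $B\ge\tau/(2920q_0)$, the claim holds with $\gamma=1/(2200\cdot2920q_0)$.

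Now suppose that $1\le\tau<1460q_0$. Then $n\ge3$. The polytope $P(d)$ projects onto a simplex with $n$ vertices, so $\operatorname{xc}(P(d))\ge n\ge n^{2\gamma\tau}\ge(en/\tau)^{\gamma\tau}$. □

**Corollary 1** *For any family of real square matrices, $\operatorname{xc}(P(d))$ is bounded by a polynomial in $n$ if and only if $\tau(d)$ is bounded on the family.*

**Proof.** Sufficiency is Theorem 2. The function $(en/\tau)^\tau$ increases on $[1,n]$. For any integer $s\ge1$, a matrix with $\tau(d)\ge s^2$ has $n\ge s^2$, and hence $\operatorname{xc}(P(d))\ge(en/s)^{\gamma s}\ge n^{\gamma s/2}$. □

## 5 The Manhattan distance matrix and other special cases

We begin with the matrices for which the cuts of [10] were designed.

**Theorem 4** *If $d$ is the Manhattan distance matrix of $n\ge10$ distinct points in the plane, then $\operatorname{xc}(P(d))\ge e^{\gamma(n-9)}$. If the points form a rectangular grid with $r$ rows, then $\operatorname{xc}(P(d))\le n(2r)^n$.*

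**Proof.** Sort any ten of the points by their first coordinate. By the Erdős–Szekeres theorem, four of them are weakly monotone in the second coordinate. Number these $1,2,3,4$ in order. Distances add along this sequence, so $\Delta(1,3;2,4)=-2d_{23}\ne0$. A weak sum matrix has no obstruction. Hence $\tau(d)\ge n-9$, and Theorem 1 applies.

For the upper bound, fix the row of every entity, in one of at most $r^n$ ways. Order the cells column by column. An assignment is then a chain of sets, each consisting of the entities on an initial segment of cells. These chains are the source–sink paths of an acyclic digraph with at most $n2^n$ arcs.

Vertical distances are constant. The horizontal distance between $i$ and $j$ is the number of sets in the chain that end a column and contain exactly one of $i,j$. Thus $(x,D)$ is an affine function of the arc variables. Apply (F2) to the path polytopes. □

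For linear arrangement, and for every fixed number of rows, the size is therefore $2^{\Theta(n)}$.

**Remark 2** For $1\le\tau\le n/2-1$, the lower bound of Theorem 1 is the best possible function of $n$ and $\tau$, apart from the value of $\gamma$. Take distance $1$ within a set $T$ of $\tau+1$ locations, and distance $2$ for all other pairs. Deleting $\tau$ locations of $T$ leaves constant distances. Deleting fewer locations leaves two inside $T$ and two outside, which form an obstruction. So $\tau(d)=\tau$. Fixing the set of entities placed in $T$ fixes $D$, and (F2) gives

$$\operatorname{xc}(P(d))\le\binom n{\tau+1}n^2\le(en/\tau)^{4\tau}.$$

**Remark 3** Gueye and Michelon suggest decomposing their model into an assignment part and a distance part. Both parts can have small descriptions while the whole does not. For large $n$, put $s=\lfloor\log n\rfloor$ disjoint pairs of locations at distance $1$, and all other pairs at distance $2$. Each of the $s$ pairs extends to an obstruction with two fresh locations, and deleting one location from each pair leaves constant distances. So $\tau(d)=s$.

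The projection of $P(d)$ onto $x$ is the assignment polytope. Its projection onto $D$ is affinely isomorphic to the polytope of matchings with $s$ edges, which has polynomial extension complexity [12]. Nevertheless, $\operatorname{xc}(P(d))=n^{\Theta(\log n)}$.

Theorem 3 also has a consequence outside the QAP. Let $G_{n,s}$ be the complete split graph on $2n$ vertices that has a stable set of size $n-s$ and all other edges.

**Theorem 5** *For $n\ge3$ and $1\le s\le n$, the perfect matching polytope of $G_{n,s}$ has extension complexity $(en/s)^{\Theta(s)}$.*

**Proof.** Every perfect matching pairs exactly $2s$ of the $n+s$ clique vertices among themselves. There are $\binom{n+s}{2s}\le(en/s)^{2s}$ choices for this set. Each choice gives the product of an assignment polytope and the perfect matching polytope of $K_{2s}$. The latter has a path formulation over subsets, of size $2^{O(s)}$. The upper bound follows from (F2).

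If $s<1460q_0$, the spanning subgraph $K_{n,n}$ gives the lower bound $n$, which suffices as in the proof of Theorem 1. Otherwise, choose $B,m,q$ by (8) with $s$ in place of $\tau$, and let $|R|=Bq+3$. Form a graph on $L$, $R$ and vertices $p_{tz},p'_{tz}$. Join $L$ to all other vertices, and join each $p_{tz}$ to $p'_{tz}$. Add isolated edges until there are $2n$ vertices.

The set $R$, the vertices $p_{tz}$ and one end of each added edge form a stable set of size $n-m\ge n-s$. The graph is therefore a spanning subgraph of $G_{n,s}$, and its perfect matching polytope is a face of that of $G_{n,s}$.

Each matching $y$ gives a perfect matching of this graph. Each coloring $u$ gives an odd set of red vertices, where $p_{tz},p'_{tz}$ are red when $z\in W_t$ and the added vertices are blue. At least one matching edge must leave this set, and the slack of this inequality is $S(u,y)$. Apply (F1), (F3) and Theorem 3. □

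The case $s=n$ is Rothvoss's theorem [15].

## 6 Conclusion

A model in assignment and distance variables, with constraints depending only on $d$, can be made exact at polynomial size precisely when $d$ is a weak sum matrix outside a bounded number of locations. For $1\le\tau\le n^{1-\eta}$ with $\eta$ fixed, enumerating the entities on those locations is optimal up to a constant factor in the exponent. We have not tried to optimize that constant.

The lower bound covers every finite system of linear cuts, including eigenvector cuts. It does not cover semidefinite constraints themselves, or cuts selected for one particular objective. Two further questions remain. The first is to determine the exponent for each matrix with $\tau=n^{1-o(1)}$, where our bounds can differ by a factor of order $\log n$ in the exponent. The second is to classify the projections of $P(d)$ onto the distance variables alone. Remark 3 shows that their classification must be different.

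## A Proof of Lemma 3

**Proof.** We use three properties of maximal correlation.

1. For independent pairs $(X_i,Y_i)$, the maximal correlation of $(X_i)_i$ and $(Y_i)_i$ is $\max_i\rho(X_i,Y_i)$ (Witsenhausen [17]).
2. If $Y\to X\to X'$ is a Markov chain, then $\rho(X',Y)\le\rho(X,Y)$. This follows from (2).
3. A bound on $\rho$ is preserved by mixing distributions with the same marginals. This follows from (3).

*An estimate on subsets.* We use an eigenvalue multiplicity argument, as in [9]. Consider the subsets of a fixed size in an $N$-set, $N\ge5$, with the uniform probability measure. The functions of mean zero decompose into irreducible representations of the symmetric group, of dimensions $\binom Ni-\binom N{i-1}\ge N-1$ with $1\le i\le N/2$ (see [6]).

Suppose that a symmetric operator commutes with the group and has a kernel bounded in absolute value by $\Lambda$. Its squared eigenvalues sum to at most $\Lambda^2$. On functions of mean zero, each eigenvalue has multiplicity at least $N-1$. Therefore

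$$\text{its norm on functions of mean zero is at most }\Lambda/\sqrt{N-1}.\tag{9}$$

In particular, let $X$ be a uniform subset of fixed size, and let the distribution of $(X,Y)$ be invariant under the group. Suppose that conditioning on $Y$ multiplies the probability of each value of $X$ by at most $\Lambda$. The operator $\varphi\mapsto\mathbb E[\mathbb E[\varphi(X)\mid Y]\mid X]$ then has a kernel between $0$ and $\Lambda$, so

$$\rho(X,Y)^2\le\Lambda/\sqrt{N-1}.\tag{10}$$

In our applications, $N=q+O(1)$ and $|X|=q/2+O(1)$. Given $Y$, the set $X$ is uniform subject to the prescribed membership of $O(1)$ elements. Hence $\Lambda=O(1)$ and $\rho=O(q^{-1/4})$.

*Part (b).* Apply (10) to $U$ and the ends of $F$ in $L$, and also to $V$ and the ends of $F$ in $R$. These two pairs, the sets $W_t$, and the permutation that joins the ends of $F$ are independent. Property 1 gives the claim.

*Part (a).* Condition on the set $J$ of red slots. Both marginals remain uniform, so by property 3 it suffices to treat fixed $J$. The distribution is then generated as follows.

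* Choose $M$ uniformly, and independently a uniform set $V^+\subseteq R$ of size $q/2+v$.
* Put $U=M^{-1}(V^+\cup(J\times\{1,2\}))$.
* Let $V$ be a uniform subset of $V^+$ of size $q/2$.
* Independently for each $t$, choose $(W_t,z_t)$ uniformly subject to $|W_t|=q/2$, with $z_t\in W_t$ exactly when $t\in J$.

The estimate (10) applies to each pair $(W_t,z_t)$. By properties 1 and 2, it remains to bound the maximal correlation of $(U,V^+)$ and $M$.

The sets $U$ and $V^+$ are independent and uniform. Write a function of mean zero as an orthogonal sum $\varphi_0(U)+\varphi_1(U,V^+)$, where $\varphi_1$ has mean zero for each fixed $U$. Given $M$, the set $U$ is uniform subject to the colors of the $2h+2$ elements sent to slots. Hence (10) yields

$$\|\mathbb E[\varphi_0\mid M]\|_2=O(q^{-1/4})\,\|\varphi_0\|_2.$$

For $\varphi_1$, draw two copies $(U,V^+)$ and $(\tilde U,\tilde V^+)$ independently given $M$. The sets $V^+$ and $\tilde V^+$ are independent and uniform. Given these sets, $(U,\tilde U)$ is uniform among the pairs of sets of the prescribed size with

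$$|U\setminus\tilde U|=|V^+\setminus\tilde V^+|.$$

Let $A_\delta$ average a function of $U$ over the sets $\tilde U$ with $|U\setminus\tilde U|=\delta$. These operators of the Johnson scheme are symmetric and stochastic, and they commute. They have a common orthonormal eigenbasis $(e_i)$, with eigenvalues $\theta_i(\delta)\in[-1,1]$.

Expand $\varphi_1=\sum_ie_i(U)g_i(V^+)$. Every $g_i$ has mean zero. By (9) with $\Lambda=1$,

$$\|\mathbb E[\varphi_1\mid M]\|_2^2=\sum_i\mathbb E\bigl[\theta_i(|V^+\setminus\tilde V^+|)\,g_i(V^+)g_i(\tilde V^+)\bigr]\le\frac{\sum_i\|g_i\|_2^2}{\sqrt{q-1}}=\frac{\|\varphi_1\|_2^2}{\sqrt{q-1}}.$$

The triangle inequality completes the proof. □

## B Proof of Lemma 4

**Proof.** Put $K=\varepsilon^{-1/13}$ and $\rho=\rho(X,Y)$. The hypotheses give

$$\operatorname{cost}_\mu(a,b)+2\le\tfrac18\ln K,\qquad\rho\le K^{-13}/4.$$

In particular, $K\ge16$.

We first show that $w$ is usually at most $K^5$ under $\nu$. The negative part of $\ln(w/w_i)$ is at most $w_i/w$, and $\mathbb E_\nu[w_i/w]\le\mathbb E_\mu w_i=1$. The positive parts of the two logarithms in (4) therefore have total expectation at most $\frac18\ln K$. By Markov's inequality, the event

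$$G=\{w\le K\min(w_1,w_2)\}$$

satisfies $\nu(G)\ge7/8$.

On $G$ we have $w\le K\sqrt{w_1w_2}$. Apply (3), using $\mathbb E_\mu w_1=\mathbb E_\mu w_2=1$:

$$\nu(G\cap\{w_1>K^4\})\le K\,\mathbb E_\mu\bigl[\sqrt{w_1}\,\mathbf 1_{w_1>K^4}\sqrt{w_2}\bigr]\le K(K^{-2}+\rho)\le\frac18.$$

It follows that

$$\nu(w>K^5)\le1/4.\tag{11}$$

Next we truncate $a$ and $b$ separately. Let $\theta$ be the largest value of $a$ for which $p=\mu(a\ge\theta)$ is at least $K^{-6}$. Then $\mu(a>\theta)<K^{-6}$. Define $\theta'$ and $p'$ in the same way for $b$. By (3),

$$\mu(a\ge\theta,\ b\ge\theta')\ge pp'-\rho\sqrt{pp'}\ge K^{-12}/2.$$

Hence $\theta\theta'\le2K^{12}Z\le Z/\varepsilon$.

Put $a'=a\,\mathbf 1_{a\le\theta}$ and $b'=b\,\mathbf 1_{b\le\theta'}$. By (11),

$$\nu(a>\theta\text{ or }b>\theta')\le\frac14+2K^{-6}K^5\le\frac12.$$

Thus $\mathbb E_\mu[a'b']\ge Z/2$, and in particular $\theta'>0$. Define

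$$\varphi=\frac{\varepsilon\theta'}Z\,a',\qquad\psi=\frac{b'}{\theta'}.$$

Both functions take values in $[0,1]$, and $(Z/\varepsilon)\varphi\psi=a'b'\le ab$ everywhere. Finally, $\mathbb E_\mu[\varphi\psi]\ge\varepsilon/2$, so (3) gives $\mathbb E\varphi\,\mathbb E\psi\ge\varepsilon/2-\rho\ge\varepsilon/4$. □
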